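\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}_{\kappa}}
\newcommand{\Adm}{\mathcal{A}_{\kappa}^{\alpha}}
\newcommand{\hs}{{\ast}}

\begin{document}

\title{Controllability of helicoidal motions of oriented geodesics via the Hodge star}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\G$ be the manifold of oriented geodesics of the three dimensional space form of curvature $\kappa\in\{0,1,-1\}$. Anarella and Salvai proved that the system of infinitesimally helicoidal motions in $\G$ with angular speed $\alpha$ is controllable exactly when $\alpha^2\neq\kappa$. We give a short proof of their whole theorem. When geodesics are written as bivectors, the admissible velocities at $\ell$ are the images under $\alpha+\hs$ of the geodesics meeting $\ell$ at a right angle, where $\hs$ is a Hodge star (degenerate if $\kappa=0$) with $\hs^2=\kappa$. If $\alpha^2\neq\kappa$, then $\alpha+\hs$ is invertible and the inverse function theorem gives controllability. If $\alpha^2=\kappa$, then $(\alpha-\hs)\ell$ is conserved; it encodes the direction of $\ell$ in $\R^3$, and a Hopf fibration containing $\ell$ in $S^3$.
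\end{abstract}

\section{Introduction}

Fix $\alpha\in\R$. An oriented line of $\R^3$ that advances with unit speed along a perpendicular axis, while turning around it with angular speed $\alpha$, sweeps a helicoid. Suppose that a line may only move in this fashion, but that the axis may be changed at every instant. Can it reach any other oriented line? The question makes sense in the sphere and in hyperbolic space as well, and it is formulated in \cite{AS} in the following terms.

\begin{definition}
Let $\mathcal{A}$ be a \textbf{control system} on a manifold, that is, a fiber subbundle of its tangent bundle. The smooth curves with all their velocities in $\mathcal{A}$ are called \textbf{admissible}. The system is \textbf{controllable} if any two points are the ends of a piecewise admissible curve.
\end{definition}

Anarella and Salvai \cite[Theorem 8]{AS} showed that in curvature $\kappa\in\{0,1,-1\}$ the answer is affirmative exactly when $\alpha^2\neq\kappa$. Their full result is Theorem \ref{main} below. They present the admissible velocities at a geodesic as an adjoint orbit of the isotropy group, decide by matrix computations whether it spans the tangent space, and apply Sussmann's Orbit Theorem \cite{Sussmann} to local sections of the bundle. The exceptional cases are treated one at a time, by means of $TS^2$ for lines and of a quaternionic identification with $S^2\times S^2$ for great circles. Later, Hulett, Moas and Salvai \cite[Theorem 1.5]{HMS} found the same exceptional values for a different system, a left invariant distribution of screw motions on the isometry group, using Lie brackets and the Chow--Rashevsky Theorem.

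Here all the assertions, for the three curvatures, are deduced from one formula (Proposition \ref{fiber}): the set of admissible velocities at $\ell$ is
\[
(\alpha+\hs)\,\ell^{\perp},\qquad\text{where}\qquad
(\alpha-\hs)(\alpha+\hs)=\alpha^2-\kappa .
\]
The set $\ell^\perp$ does not depend on $\alpha$ and spans the tangent space, which settles the case $\alpha^2\neq\kappa$. The operator $\hs$ does not depend on $\ell$, which gives a conserved quantity when $\alpha^2=\kappa$. No Lie algebra computations, orbit theorem or separate models of the space of geodesics are needed.

The tools are classical. Writing lines as bivectors goes back to Pl\"ucker, and $\hs$ is the dual, double or complex unit of the line geometry of Kotelnikov and Study (see \cite{Study}). Gluck and Warner \cite{GW} used its eigenspaces to describe the great circle fibrations of $S^3$, among them the Hopf fibrations. For $\kappa=\pm1$, the bivector model, its tangent spaces and the action of $\hs$ on them appear in \cite{Anciaux} and \cite{GG}. The openness argument at the end is the usual first step in proofs of theorems of Chow type, applied to isometries instead of flows of admissible fields. The contribution of this note is the formula above and its use in the control problem.

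\section{The helicoidal control system}

Let $e_0,\dots,e_3$ be the canonical basis of $\R^4$ and let $\R^3$ be the span of $e_1,e_2,e_3$. The space form $M_\kappa$ is the unit sphere $S^3$ for $\kappa=1$, the hyperplane $e_0+\R^3$ for $\kappa=0$, and the sheet through $e_0$ of $-x_0^2+x_1^2+x_2^2+x_3^2=-1$ for $\kappa=-1$. Its metric is induced by $\kappa x_0^2+x_1^2+x_2^2+x_3^2$, and it is oriented by $e_1,e_2,e_3$ at $e_0$. The geodesic with unit initial velocity $v\in T_pM_\kappa$ is
\[
\gamma_v(s)=\cos_\kappa s\ p+\sin_\kappa s\ v,
\]
where $(\cos_\kappa s,\sin_\kappa s)$ stands for $(\cos s,\sin s)$, $(1,s)$, $(\cosh s,\sinh s)$ when $\kappa=1,0,-1$, respectively.

A \textbf{frame} $(p,v_1,v_2,v_3)$ consists of a point of $M_\kappa$ and a positive orthonormal basis of its tangent space. The orientation preserving isometries of $M_\kappa$ form a connected group $G_\kappa$ of linear maps of $\R^4$, which is simply transitive on frames. The oriented geodesics $[\gamma_v]$, taken up to translation of the parameter, form a connected four dimensional homogeneous space $\G$ of $G_\kappa$.

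\begin{definition}[\cite{AS}]
Let $\ell\in\G$, let $v$ be its unit tangent vector at a point $p$, let $A\in T_pM_\kappa$ be a unit vector normal to $\ell$ and put $B=A\times v$. Let $V_t$ and $B_t$ be the parallel transports of $v$ and $B$ along $\gamma_A$. The $\alpha$\textbf{-helicoidal curve} determined by these data is
\[
\Gamma_{\ell,p,A}:\R\to\G,\qquad
\Gamma_{\ell,p,A}(t)=\left[\gamma_{\cos(\alpha t)V_t+\sin(\alpha t)B_t}\right].
\]
We write $\Adm\subset T\G$ for the set of all the vectors $\Gamma_{\ell,p,A}'(0)$.
\end{definition}

Only the metric and the orientation enter this definition, so $G_\kappa$ permutes the $\alpha$-helicoidal curves, and does so transitively. Hence $\Adm$ is a single $G_\kappa$-orbit in $T\G$, and thus a control system.

A submanifold of a vector space is \textbf{substantial} if no proper affine subspace contains it. A \textbf{Hopf fibration} is the image, under any isometry of $S^3\subset\mathbb{C}^2$, of the fibration by the oriented circles $s\mapsto e^{is}x$.

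\begin{theorem}[Anarella and Salvai]\label{main}
For $\kappa\in\{0,1,-1\}$ and $\alpha\in\R$, these conditions are equivalent:

\smallskip
\emph{a)} The system $\Adm$ is controllable.

\smallskip
\emph{b)} $\alpha^2\neq\kappa$.

\smallskip
\emph{c)} Each fiber $\Adm\cap T_\ell\G$ is a substantial submanifold of $T_\ell\G$.

\smallskip
\noindent Furthermore, the geodesics on an admissible curve are parallel lines if $\kappa=\alpha=0$, and are fibers of one Hopf fibration if $\kappa=1$ and $\alpha=\pm1$.
\end{theorem}

\subsection{Oriented geodesics as bivectors}

A unit speed geodesic $\sigma$ satisfies $\sigma''=-\kappa\sigma$, so $\sigma\wedge\sigma'$ is constant. This defines the Pl\"ucker map
\[
P:\G\to\Lambda^2\R^4,\qquad P[\sigma]=\sigma\wedge\sigma'.
\]
It is smooth, because $P(g[\gamma_{e_1}])=ge_0\wedge ge_1$ for $g\in G_\kappa$. It is injective, because the plane of $P(\ell)$ cuts $M_\kappa$ along $\ell$ and reversing $\ell$ changes the sign of $P(\ell)$. The bivectors of the geodesics that meet $\ell$ at a right angle form the set
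\[
\ell^\perp=\{\,q\wedge w : q\in\ell,\ w\in T_qM_\kappa\text{ a unit normal to }\ell\,\}.
\]

\begin{lemma}\label{tangent}
The map $P$ is an immersion, and $\ell^\perp$ is a substantial submanifold of $dP(T_\ell\G)$ for each $\ell\in\G$.
\end{lemma}

\begin{proof}
The points of $\ell$ span a plane $E\subset\R^4$. The normal space to $\ell$ in $M_\kappa$ is the same plane $N$ at all of them, and $\R^4=E\oplus N$. So $\ell^\perp$ spans the four dimensional space $E\wedge N$. Let $q\wedge w\in\ell^\perp$ and let $u$ be the unit tangent of $\ell$ at $q$. Turning $\ell$ about $q$ towards $w$ gives the curve $q\wedge(\cos t\ u+\sin t\ w)$, with initial velocity $q\wedge w$. Hence the image of $dP_\ell$ contains $E\wedge N$. As $\dim\G=4$, the map $dP_\ell$ is an isomorphism onto $E\wedge N$.

Since $\ell^\perp=-\ell^\perp$, its affine hull contains $0$ and thus equals its span. Finally, $\ell^\perp$ is a submanifold because it is a closed orbit of the stabilizer of $\ell$: it is an orbit by transitivity on frames, and it is closed since $(q,w)\mapsto q\wedge w$ is proper on the product of $\ell$ with the unit circle of $N$.
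\end{proof}

From now on we omit $P$ and $dP$. Thus both the points of $\G$ and its tangent vectors are bivectors, and $-\ell$ is $\ell$ with the opposite orientation.

\begin{lemma}\label{star}
There is a linear operator $\hs$ on $\Lambda^2\R^4$ such that $\hs^2=\kappa$ and
\[
\hs(p\wedge v_1)=v_2\wedge v_3\qquad\text{for every frame }(p,v_1,v_2,v_3).
\]
\end{lemma}

\begin{proof}
For $\kappa=\pm1$, take the Hodge star of $\kappa x_0^2+x_1^2+x_2^2+x_3^2$, with the sign for which $\hs(e_0\wedge e_1)=e_2\wedge e_3$. It commutes with $G_\kappa$, so the identity holds for all frames. Its square on bivectors is $1$ in the definite case and $-1$ in the Lorentzian case.

For $\kappa=0$, let $\hs_3:\R^3\to\Lambda^2\R^3$ be the Hodge star of $\R^3$. Put $\hs(e_0\wedge v)=\hs_3v$ for $v\in\R^3$, and $\hs=0$ on $\Lambda^2\R^3$. Then $\hs^2=0$, and $p-e_0\in\R^3$ gives $\hs(p\wedge v_1)=\hs_3v_1=v_2\wedge v_3$.
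\end{proof}

\subsection{The fibers of $\Adm\to\G$}

\begin{proposition}\label{fiber}
The fiber of $\Adm$ over $\ell$ is $(\alpha+\hs)\,\ell^\perp$.
\end{proposition}

\begin{proof}
The constant vectors $v$ and $B$ are tangent to $M_\kappa$ all along $\gamma_A$, so $V_t=v$ and $B_t=B$. Therefore
\begin{equation}\label{curve}
\Gamma_{\ell,p,A}(t)=(\cos_\kappa t\ p+\sin_\kappa t\ A)\wedge(\cos\alpha t\ v+\sin\alpha t\ B).
\end{equation}
Since $B=A\times v$, the quadruple $(p,B,A,v)$ is a frame, and Lemma \ref{star} gives
\[
\Gamma_{\ell,p,A}'(0)=A\wedge v+\alpha\,p\wedge B=(\alpha+\hs)(p\wedge B).
\]
Here $p$ is any point of $\ell$, and $B$ runs over all the unit normals at $p$ as $A$ does.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof that \emph{(b)} implies \emph{(c)}]
The operator $\alpha+\hs$ is injective, since
\[
(\alpha-\hs)(\alpha+\hs)=\alpha^2-\kappa\neq0 .
\]
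By Proposition \ref{fiber} it sends the spanning set $\ell^\perp$ of $T_\ell\G$ onto the fiber over $\ell$, which lies in $T_\ell\G$. So it restricts to an automorphism of $T_\ell\G$, and the fiber is a substantial submanifold because $\ell^\perp$ is one.
\end{proof}

\begin{proof}[Proof that \emph{(c)} implies \emph{(a)}]
An $\alpha$-helicoidal curve $\Gamma=\Gamma_{\ell,p,A}$ has the form $\Gamma(t)=S_t\ell$, where $S_t\in G_\kappa$ is the one parameter group that translates by $t$ along $\gamma_A$ and rotates by $\alpha t$ around it. Hence $t\mapsto\Gamma(t_0+t)=S_{t_0}\Gamma(t)$ is $\alpha$-helicoidal for each $t_0$, and so $\Gamma$ is admissible. The reversed curve is $\alpha$-helicoidal too, since $\Gamma(-t)=\Gamma_{\ell,p,-A}(t)$ by (\ref{curve}).

Write $\ell\sim\ell'$ if a finite chain of arcs of $\alpha$-helicoidal curves leads from $\ell$ to $\ell'$. This is a $G_\kappa$-invariant equivalence relation. As $\G$ is connected, it suffices to show that its classes are open.

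Given $\ell$, by (c) there are four $\alpha$-helicoidal curves $t\mapsto S^i_t\ell$ whose initial velocities form a basis of $T_\ell\G$. These velocities are the partial derivatives at the origin of
\[
F:\R^4\to\G,\qquad F(t_1,t_2,t_3,t_4)=S^1_{t_1}S^2_{t_2}S^3_{t_3}S^4_{t_4}\,\ell .
\]
By the inverse function theorem, the image of $F$ is a neighborhood of $\ell$. Now, if $g,h\in G_\kappa$ satisfy $g\ell\sim\ell$ and $h\ell\sim\ell$, then $gh\ell\sim g\ell\sim\ell$ by invariance. Since $S^i_t\ell\sim\ell$ for all $i$ and $t$, the image of $F$ lies in the class of $\ell$.
\end{proof}

\begin{proof}[Proof that \emph{(a)} implies \emph{(b)}, and of the last assertion]
Let $\alpha^2=\kappa$. Then $(\alpha-\hs)(\alpha+\hs)=0$, so by Proposition \ref{fiber} the linear map $\alpha-\hs$ annihilates every admissible velocity. Consequently,
\[
I(\ell)=(\alpha-\hs)\,\ell
\]
is constant along piecewise admissible curves. If $(p,v,B,A)$ is a frame with $\ell=p\wedge v$, then
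\[
I(\ell)=\alpha\,p\wedge v+A\wedge B\neq0 .
\]
Thus $I(-\ell)=-I(\ell)\neq I(\ell)$. So $-\ell$ cannot be reached from $\ell$, and the system is not controllable.

If $\kappa=\alpha=0$, then $I(\ell)=-\hs_3v$. Hence all the lines on an admissible curve have the same direction $v$.

If $\kappa=1$ and $\alpha=\pm1$, regard bivectors as operators on $\R^4$ through $(x\wedge y)z=\langle x,z\rangle y-\langle y,z\rangle x$. The operator $J=\alpha I(\ell)=p\wedge v+A\wedge\alpha B$ acts by
\[
p\mapsto v\mapsto-p,\qquad A\mapsto\alpha B\mapsto-A .
\]
So the orthonormal basis $p,v,A,\alpha B$ identifies $\R^4$ isometrically with $\mathbb{C}^2$ and $J$ with multiplication by $i$. The circles $s\mapsto\cos s\ x+\sin s\ Jx$, for $x\in S^3$, therefore form a Hopf fibration, whose fiber through $p$ is $\ell$. This fibration depends only on $J$, which is constant along an admissible curve.
\end{proof}

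\begin{remark}
For $\alpha^2\neq\kappa$, the proof joins any two oriented geodesics by finitely many arcs of $\alpha$-helicoidal curves, which is slightly more than (a) asks for. In the Euclidean case, three arcs are known to suffice \cite[Section 3]{AS}.
\end{remark}

\end{document}
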